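# Stochastic Energy Storage Management in Quasi-Polynomial Time: Lossy Storage or Two-Way Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a power network with many storage units, where supplies, demands and line capacities follow an arbitrarily correlated exogenous process given by a conditional simulator. We give two schemes that approximate the optimal online policy. For fixed $\varepsilon$, both use quasi-polynomially many simulator calls and exact solutions of small convex programs. Neither restricts the number of units, the topology or the horizon. The guarantees hold up to an inverse-polynomial additive term.

The first scheme assumes that each use of a storage unit loses at least a fixed fraction of the energy. In the network flow model with renewable supplies or power-law costs, it obtains a $1-\varepsilon$ fraction of the optimum. The second assumes two-way lines and allows lossless storage. Its error is $\varepsilon$ times the price cap per unit of energy produced, of storage capacity, and of worst-case self-discharge. Both schemes give additive guarantees under DC power flow if each node can buy reserve energy at the cap. With lossless storage and line failures, approximating the optimum within $n^{1/5}$ on $n$ nodes is PSPACE-hard.

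**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Stochastic Control, Approximation Schemes, Storage, Routing, Power Flow

## 1 Introduction

A grid that relies on wind and sun must decide where to keep its energy before it knows where the energy will be needed. Operators have simulation models of weather and load. Given such a model, the best decisions solve a stochastic dynamic program. Its state consists of the level of every storage unit and the history of all forecasts, so it can be solved only in small cases.

Kim, Liaghat, Qin and Saberi [10] start from this difficulty. They observe that a single unit is well understood, while networks of units are mostly run by heuristics. They introduce the *Online Energy Storage Management Problem (OESMP)* and compare online algorithms with the offline optimum. For storage shared across the network, they obtain poly-logarithmic ratios when demands are known in advance. They also prove a lower bound of $\Omega(n)$ when demands are unknown, and of $\Omega(n^{1/5})$ under DC power flow.

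A good forecast model does not remove such gaps. If one unit of energy must be sent to a leaf of a star before a uniformly random leaf asks for it, every policy loses a factor $\Omega(n)$. We therefore return to the question behind [10]: *can one efficiently do almost as well as the dynamic program?* We show that a quasi-polynomial amount of computation suffices under either of two physical conditions. One is that storage loses energy. The other is that lines carry power in both directions.

### Other Related Work

Qin et al. [19] control storage networks by a Lyapunov method, with an additive gap determined by the storage parameters. Halman and Nannicini [7] give an FPTAS for a class of stochastic dynamic programs with a scalar state. Stochastic dual dynamic programming [18] assumes independence across time. Its recent iteration bound [13] is polynomial in the horizon and exponential in the dimension of the state. Sampling methods for general correlations [23, 12] are exponential in the horizon. Approximating the best online policy has also been studied in matching [17].

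The closest works use our simulator model. Goldberg and Chen [6] give an approximation scheme for optimal stopping. Cetin, Chen and Goldberg [4] treat packing with sparse columns, and Zhang and Jaillet [24] treat convex multistage programs. Both run a gradient method on the whole scenario tree and recursively evaluate only the entries they need. We use their recursion.

The error in [4, 24] is $\varepsilon T$ for horizon $T$, when the data of each step are bounded by constants. In a storage network those data include the total storage capacity, which would then be charged at every step. Making up for this with a polynomially small $\varepsilon$ makes their bounds exponential. Our task is to find methods that need only poly-logarithmically many iterations at the scale of the energy actually used.

### Our Contributions

We consider OESMP with public storage units and with random supplies and demands (Section 2). The network has $n$ nodes and $m$ edges, and each of the $T$ steps reveals an $\ell$-bit signal. Individual capacities, supplies and demands are at most $U$, and marginal utilities are at most $w$. Let $N\ge\max\{100,n,m,T,\ell\}$ be any integer and let $\varepsilon\in(0,1)$.

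We write $\mathsf{OPT}$ for the expected welfare (utility less cost) of an optimal *online* policy, and $\mathsf{ALG}$ for ours. The optimal policy has expected utility $\mathsf{UTIL}$ and expected total production $S$. An *operation* is a simulator call, a real arithmetic step, or the exact solution of a convex program of size polynomial in $N$.

For *lossy storage units* (Section 3), let $\lambda$ be the largest product of a unit's round-trip efficiency and its one-step decay factor. Batteries with 90% efficiency have $\lambda\le0.9$ even if they hold their charge forever.

▶ **Theorem 1.** *In the flow model with $\lambda<1$, there is a policy using $\exp\big((\frac{\log N}{\varepsilon(1-\lambda)})^{O(1)}\big)$ operations with*
$$\mathsf{ALG}\ge\mathsf{OPT}-\varepsilon\,\mathsf{UTIL}-wU/N .$$
*If all supplies are renewable, then $\mathsf{UTIL}=\mathsf{OPT}$. If the other supplies have costs $az^\rho$ with $\rho>1$, then $\mathsf{UTIL}\le\frac{\rho}{\rho-1}\mathsf{OPT}$.*

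Edges may be directed and may fail at random. Since $N$ can be any polynomial, the guarantee stays multiplicative when all the value comes from polynomially rare events.

The same algorithm handles DC power flow, and any other polyhedral constraints on the flow of a step. For this we assume a *reserve*: every node can buy energy at price $w$.

▶ **Theorem 2.** *In the general model with a reserve and $\lambda<1$, there is a policy using the same number of operations with $\mathsf{ALG}\ge\mathsf{OPT}-\varepsilon wS-wU/N$.*

These proofs use the fact that almost no energy survives more than logarithmically many stays in storage. Without losses, an optimal policy may move the same energy every time the forecast changes. We handle this case on *reversible networks* (Section 4), where every line always offers a $\beta$ fraction of its nominal capacity in both directions. A fixed grid of two-way lines has $\beta=1$. If the units have capacities $L_v$ and decay factors $\gamma_v$, let
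$$\bar L=\sum_v L_v\big(1+(1-\gamma_v)T\big).$$
Without decay, $\bar L$ is the total storage capacity and does not grow with $T$.

▶ **Theorem 3.** *On a $\beta$-reversible network with arbitrary efficiencies and decay factors, in the flow model or in the general model with a reserve, there is a policy using $\exp\big((\frac{\log N}{\varepsilon\beta})^{O(1)}\big)$ operations with*
$$\mathsf{ALG}\ge\mathsf{OPT}-\varepsilon w(S+\bar L)-wU/N .$$

Here competitive analysis returns as a tool. A worst-case online algorithm repairs imbalances with an $O(\log T)$ loss, and it serves as a preconditioner for the stochastic problem. Corollary 13 gives a multiplicative form for ideal storage.

Finally, Theorems 1 and 2 need their assumption on losses, and the running time in Theorem 1 is unlikely to be made polynomial (Appendix A).

▶ **Theorem 4.** *Consider the flow model with edge failures, one unit of renewable supply and uniform utilities. Let the signals be independent and uniform, and let a given circuit compute the data from the signals.*

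*(a) With lossless storage, it is PSPACE-hard to distinguish $\mathsf{OPT}=1$ from $\mathsf{OPT}\le n^{-1/5}$.*

*(b) Fix $\lambda\in(0,1)$. Under the randomized Exponential Time Hypothesis, no algorithm with running time polynomial in $N$ and the circuit size has the guarantee of Theorem 1 for $\varepsilon=1/2$.*

The exponents in our bounds are large, and we do not claim that the algorithms are practical. The case of lossless storage on a fixed directed network remains open.

## 2 Notations and Preliminaries

We choose units of energy and money so that $U=w=1$. We write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$.

### Stochastic Storage Management Problem

A *scenario* is a random sequence of signals $\xi_1,\dots,\xi_T$ whose law does not depend on our actions. A *history* is a prefix $h=(\xi_1,\dots,\xi_t)$ of positive probability. Given $h$, the simulator returns a scenario drawn conditionally on $h$. A process is *adapted* if its value at step $t$ depends only on the history at step $t$.

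That history determines the following data, which are available to the algorithm.

- Each node $v$ has a concave utility $W_{t,v}$ with slope at most 1, and a convex production cost $Q_{t,v}$. Both are continuous and nondecreasing, vanish at 0, and are defined on closed subintervals of $[0,1]$ containing 0. A renewable supply has zero cost.
- There is a polytope $\mathcal F_t\subseteq[-1,1]^m$ of feasible flows, with $0\in\mathcal F_t$. We write $(Bf)_v$ for the net inflow of $f$ at $v$.

Each node $v$ has a storage unit with capacity $L_v\in[0,1]$, decay factor $\gamma_v\in(0,1]$ and efficiency $\eta_v\in(0,1]$. We set $\lambda=\max\{\gamma_v\eta_v:L_v>0\}$. As in [10], ramping limits are modelled by edges leading to a separate storage node.

A *policy* chooses adapted flows $f_t\in\mathcal F_t$ and levels $x_{t,v}\in[0,L_v]$, starting from $x_0=0$. The net charge is $c_{t,v}=x_{t,v}-\gamma_vx_{t-1,v}$. The unit draws $c^+_{t,v}$ from its node and delivers $\eta_vc^-_{t,v}$ to it. The welfare is
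$$\sum_{t,v}\varphi_{t,v}\big((Bf_t)_v+\eta_vc^-_{t,v}-c^+_{t,v}\big),$$
where
$$\varphi_{t,v}(q)=\max\{W_{t,v}(d)-Q_{t,v}(s)-o:\ d\le q+s+o,\ o\ge0\}.$$
Here $d$ is consumed, $s$ is generated, $o$ is bought from the reserve, and any surplus is spilled. *Production* means $s+o$.

Each $\varphi_{t,v}$ is concave, nondecreasing and 1-Lipschitz on $\mathbb R$, with $\varphi_{t,v}(0)\ge0$. Welfare always lies in $[-3N^2,N^2]$. Total consumption is at most total production, so $0\le\mathsf{OPT}\le\mathsf{UTIL}\le S$.

### Network Models

The above is the *general model with a reserve*. It includes DC power flow, where $\mathcal F_t$ is a box intersected with the subspace of flows induced by phase angles. In the *flow model*, $\mathcal F_t$ is a box and there is no reserve.

A network is *$\beta$-reversible*, for $\beta\in(0,1]$, if there are a fixed subspace $\mathcal K\subseteq\mathbb R^m$ and nominal capacities $C_e\in(0,1]$ such that at every history
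$$\beta\mathcal B\subseteq\mathcal F_t\subseteq\mathcal B,\qquad\text{where }\mathcal B=\{f\in\mathcal K:|f_e|\le C_e\ \forall e\}.$$

### Parcels

In the flow model we can split the energy of a policy into *parcels*, online. The content of a unit is a collection of parcels. Decay and discharge take the same fraction from each of them. At each step, decompose the flow into cycles, which we discard, and paths, possibly of length zero. The paths lead from production and discharges to demands, charges and spill. Split the parcels proportionally among the paths.

Each parcel then has an *itinerary*: an origin followed by a sequence of stays in storage. Each stay begins with a charge and ends with a discharge at a later step. Since $\mathcal F_t$ is a box containing 0, reducing the amounts on the paths keeps the flow feasible.

▶ **Lemma 5.** *In the flow model, a policy that uses a reserve can be converted online into one that does not, with no loss of welfare.*

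**Proof.** Delete all parcels that originate in the reserve. Flows and levels stay feasible. Consumption falls by at most the amount bought, and marginal utilities are at most the price. To implement this, it suffices to track the total reserve energy in each unit. ◀

Hence our algorithms may always use the reserve, while in the flow model we may assume that the optimal policy does not.

### Nested Simulation

Both algorithms define tables in rounds $0,\dots,K$, with one entry for each history. The entry for $h$ in round $k+1$ is computed from the data at $h$ and the round-$k$ entries along $J$ fresh scenarios sampled given $h$. Ties are broken by a fixed rule.

Following [4, 24], we never write a table down. We compute an entry recursively when it is needed and remember it. Each entry needs at most $JT$ entries of the previous round, so the entries along the real scenario cost $(JN)^{O(K)}$ operations.

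For the analysis, all samples are drawn in advance, independently of the real scenario. Once they are fixed, each table is an adapted process, and $\mathbb E$ refers to the real scenario only. We choose $J$ so that, with probability at least $1-N^{-4}$, the sample averages are *accurate* in all rounds and at all of the at most $T2^{\ell T}$ histories. Each algorithm specifies the accuracy it needs. Inaccurate samples cost at most $4N^{-2}$ in expected welfare. It therefore suffices to prove each theorem for accurate samples, with $7N^{-2}$ in place of $1/N$.

## 3 Lossy Storage Units

Throughout this section we use the parameters
$$H=\Big\lceil\frac{4\ln N}{1-\lambda}\Big\rceil,\quad \sigma=\frac{\varepsilon}{22H},\quad p=1+\Big\lceil\frac{6\ln N}{\sigma}\Big\rceil,$$
$$\kappa=\frac1{12p},\quad\theta=\frac{\kappa}{8p},\quad K=\Big\lceil\frac{12\ln N}{\varepsilon\sigma\theta}\Big\rceil .$$

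### 3.1 Plans and Prices

A *plan* is an adapted vector $u=(a,b)\in[0,1]^{2nT}$ of intended charges $a_{t,v}$ and discharges $b_{t,v}$. It need not be feasible. Its nominal welfare is $G(u)=\sum_tG_t(u_t)$, where
$$G_t(a_t,b_t)=\max_{f\in\mathcal F_t}\sum_v\varphi_{t,v}\big((Bf)_v+\eta_vb_{t,v}-a_{t,v}\big).$$
The function $G_t$ is concave and 1-Lipschitz in $\ell_1$ on all of $\mathbb R^{2n}$.

We describe storage by inequalities with nonnegative terms on both sides. For $j=(v,t_0,t_1)$ with $0\le t_0<t_1\le T$, let
$$D_j=\sum_{t=t_0+1}^{t_1}\gamma_v^{t_1-t}b_{t,v},\qquad R_j=\gamma_v^{t_1-t_0}L_v\mathbf 1[t_0>0]+\sum_{t=t_0+1}^{t_1}\gamma_v^{t_1-t}a_{t,v}.$$
There are at most $N^3$ indices $j$. If the levels $x_{t,v}=\gamma_vx_{t-1,v}+a_{t,v}-b_{t,v}$ stay in $[0,L_v]$, then $D_j\le R_j$ for all $j$.

In each scenario we charge the penalty
$$\Psi(u)=2\sum_jD_j^{\,p}/R_j^{\,p-1},$$
with $0/0=0$. It is convex, being a sum of perspectives of a convex function.

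To *execute* a plan, use a flow attaining $G_t(u_t)$, and let $x_{t,v}$ be $\gamma_vx_{t-1,v}+a_{t,v}-b_{t,v}$ clipped to $[0,L_v]$.

▶ **Lemma 6.** *Executing a positive plan $u$ yields welfare at least $G(u)-\Psi(u)/2$ in every scenario.*

**Proof.** Fix $v$ and omit it from the notation. Let $o_t=(b_t-a_t-\gamma x_{t-1})^+$ be the shortfall. The true net charge is at most $a_t-b_t+o_t$. The map $c\mapsto\eta c^--c^+$ is nonincreasing and 1-Lipschitz, and its value at $a_t-b_t$ is at least $\eta b_t-a_t$. So the node loses at most $o_t$ relative to the plan.

Suppose $o_t>0$. Let $t_0$ be the last step in $[1,t-1]$ at which the unit is full, or 0 if there is none. Nothing overflows strictly between $t_0$ and $t$. Hence for $j=(v,t_0,t)$ we have $0<o_t\le D_j-R_j\le D_j^p/R_j^{p-1}$. Different pairs $(t,v)$ use different indices $j$. ◀

For a coordinate $i$ of a positive plan, let $\varsigma_i=1$ if it is a charge and $\varsigma_i=-1$ if it is a discharge. Its *price* is $\pi_i(u)=-\varsigma_i\,\partial_i\Psi(u)>0$. Each price is a fixed nonnegative combination of the numbers $(D_j/R_j)^p$ or $(D_j/R_j)^{p-1}$.

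The discharges contribute $p\Psi$ to $\pi(u)\cdot u$, and the charges contribute at most $(p-1)\Psi$. Therefore
$$\pi(u)\cdot u\le2p\,\Psi(u).\tag{1}$$
If $(1-\theta)u\le u'\le(1+\theta)u$, then each $D_j/R_j$ changes by a factor within $e^{\pm3\theta}$. Therefore
$$e^{-3p\theta}\pi(u)\le\pi(u')\le e^{3p\theta}\pi(u).\tag{2}$$

### 3.2 The Algorithm

In each round, every history solves its own one-step network problem at the current expected prices, subject to speed limits. Multiplicative steps against smooth prices come from algorithms for positive linear programs [14, 2]. Separate speed limits on increases and decreases appear in the flow algorithm of Awerbuch and Khandekar [1].

**Algorithm 1** Scheme for Lossy Storage Units

1. Set every coordinate of $u^0$ to $N^{-6}$.
2. For $k=0,\dots,K-1$ and each history $h$, of length $t$, write $u=u^k_t(h)$ and do the following.
   - For each coordinate $i$ of step $t$, let $\hat\pi_i$ be the average of $\pi_i(u^k)$ over $J$ scenarios sampled given $h$.
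   - Let $u_t^{k+1}(h)$ maximize
   $$\Lambda(u')=G_t(u')+\sum_i\hat\pi_i\big(\varsigma_i(u'_i-u_i)-\kappa|u'_i-u_i|\big)$$
   over $u'\in[0,1]^{2n}$ with $(1-\sigma\theta)u\le u'\le(1+\theta)u$.
3. Choose $k\in\{0,\dots,K-1\}$ uniformly and execute $u^k$.

Let $\bar\pi_i=\mathbb E[\pi_i(u^k)\mid h]$. We call the samples accurate if always $e^{-p\theta}\bar\pi_i\le\hat\pi_i\le e^{p\theta}\bar\pi_i$.

To bound the cost, note that all coordinates stay in $[e^{-Y},1]$, where $Y=6\ln N+2K\sigma\theta=O(\varepsilon^{-1}\log N)$. Thus $D_j/R_j\le e^Y$ for all $j$, and $D_j/R_j\ge e^{-Y}$ for $j=(v,0,t)$. So every price lies in $[e^{-pY},2pT^2e^{pY}]$. By Hoeffding's inequality and a union bound, $J=e^{O(pY)}$ suffices. The number of operations is
$$\exp(O(KpY))=\exp\big(O(H^4\varepsilon^{-6}\log^5N)\big).$$

From now on the samples are fixed and accurate. A coordinate at a history is *rising* in round $k$ if it grows by the full factor $1+\theta$.

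▶ **Claim 7.** *Each coordinate at each history is rising in at most $5\sigma K$ rounds.*

**Proof.** If it is rising in $r$ rounds, then $N^{-6}(1+\theta)^r(1-\sigma\theta)^K\le1$. Hence $r\theta/2\le6\ln N+2K\sigma\theta$, and the choice of $K$ gives the claim. ◀

Let $F(u)=\mathbb E[G(u)-\Psi(u)]$. Let $\Gamma^k_t=\Lambda(u^{k+1}_t)-\Lambda(u_t^k)\ge0$ be the gain in the local problem.

▶ **Claim 8.** $F(u^{k+1})-F(u^k)\ge\mathbb E\sum_t\Gamma_t^k$.

**Proof.** Let $\Delta=u^{k+1}-u^k$. By (2) and accuracy, at every point of the segment from $u^k$ to $u^{k+1}$, the conditional expectation of $\pi_i$ is within a factor $e^{\pm\kappa/2}$ of $\hat\pi_i$. So it differs from $\hat\pi_i$ by at most $\kappa\hat\pi_i$. Since $\Delta$ is adapted, integrating along the segment gives
$$\mathbb E[\Psi(u^k)-\Psi(u^{k+1})]\ge\mathbb E\sum_i\hat\pi_i(\varsigma_i\Delta_i-\kappa|\Delta_i|).$$
Add the change in $G$. ◀

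Call a plan $y$ *admissible for round $k$* if it vanishes on all coordinates rising in round $k$, and $D_j(y)\le(1-\sigma)R_j(y)$ for all $j$ in all scenarios.

▶ **Lemma 9.** *If $y^k$ is admissible for round $k$ for every $k$, then the expected welfare of Algorithm 1 is at least*
$$\frac1K\sum_k\mathbb E\,G(y^k)-\frac\varepsilon2\mathsf{OPT}-6N^{-2}.$$

**Proof.** We first compare the plans at one history. Fix $k$ and $h$, and let $u,u',y$ be the step-$t$ blocks of $u^k,u^{k+1},y^k$. Let $\nu^{\uparrow},\nu^{\downarrow}\ge0$ be Lagrange multipliers for the upper and lower speed limits. They vanish on limits that are not tight, and
$$\Lambda(z)\le\Lambda(u')+(\nu^{\uparrow}-\nu^{\downarrow})\cdot(z-u')\qquad\text{for all }z\in[0,1]^{2n}.$$
Taking $z=u$ gives $\Gamma_t^k\ge\sigma\theta\,\nu^\downarrow\cdot u$. Taking $z=y$ and using $\nu^\uparrow\cdot y=0$ gives
$$\Lambda(y)\le\Lambda(u')+(1-\sigma\theta)\,\nu^\downarrow\cdot u\le G_t(u)+\frac{\Gamma_t^k}{\sigma\theta}.\tag{3}$$
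Accuracy implies $|\hat\pi_i-\bar\pi_i|+\kappa\hat\pi_i\le3\kappa\bar\pi_i$. Hence
$$\Lambda(y)\ge G_t(y)+\sum_i\bar\pi_i\big(\varsigma_i(y_i-u_i)-3\kappa(y_i+u_i)\big).\tag{4}$$

Now let $u=u^k$ and $y=y^k$ denote the whole plans. Sum over $t$ and take expectations. Both plans are adapted, so we may replace $\bar\pi_i$ by $\pi_i(u)$. With $\tilde y_i=(1-3\kappa\varsigma_i)y_i$, the price terms in (4) add up to
$$-\nabla\Psi(u)\cdot(\tilde y-u)-3\kappa\,\pi(u)\cdot u\ \ge\ \Psi(u)/2-\Psi(\tilde y),$$
by convexity and (1). By admissibility and $D_j(y)\le T$,
$$\Psi(\tilde y)\le2N^4\Big(\frac{1+3\kappa}{1-3\kappa}\Big)^p(1-\sigma)^{p-1}\le4N^{-2}.$$
Together with (3) and Claim 8, this yields
$$\mathbb E\big[G(u^k)-\Psi(u^k)/2\big]\ge\mathbb E\,G(y^k)-4N^{-2}-\frac{F(u^{k+1})-F(u^k)}{\sigma\theta}.$$

Average over $k$. The last term telescopes. Lemma 6 gives $F(u^K)\le\mathsf{OPT}$. The plan $u^0$ has $D_j\le R_j$, so $\Psi(u^0)\le2N^{-2}$ and $F(u^0)\ge-3N^{-2}$. Finally $1/(K\sigma\theta)\le\varepsilon/2$, and by Lemma 6 the left side is at most the expected welfare of executing $u^k$. ◀

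### 3.3 The Flow Model

It remains to find good admissible plans. We follow an optimal policy, but abandon each parcel when it first meets a rising coordinate. A stay in storage involves only two coordinates, however long it lasts. By Claim 7, a short itinerary therefore survives in most rounds.

**Proof of Theorem 1.** Take an optimal policy without reserve and split it into parcels. Fix $k$. Set $\chi_i=0$ if coordinate $i$ is rising. Otherwise set $\chi_i=1$ for a charge and $\chi_i=1-\sigma$ for a discharge. The *live fraction* of a parcel is the product of the $\chi_i$ over the charges and discharges it has passed. Let $y^k_i$ be the live energy that passes coordinate $i$, measured after applying $\chi_i$. This is an adapted plan that vanishes on rising coordinates.

Write $y^k=(a,b)$. Let $b^\circ_{t,v}$ be the live energy leaving unit $v$ before its factor $\chi_i$ is applied. The live content of the unit satisfies
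$$x^\circ_{t,v}=\gamma_vx^\circ_{t-1,v}+a_{t,v}-b^\circ_{t,v}\in[0,L_v].$$
Since $b\le(1-\sigma)b^\circ$, the plan $y^k$ is admissible.

Keep production unchanged and route only live energy, spilling what arrives at a rising charge. This is feasible in the problems defining $G_t(y^k_t)$. So $G(y^k)$ is at least the utility of the live deliveries less the cost of the optimal policy.

Now fix a scenario. Share the utility of each demand among its parcels in proportion to their size. A parcel's share is at most its size. By concavity and $W_{t,v}(0)=0$, the utility of the live deliveries is at least the sum of the shares weighted by the live fractions.

For a parcel with at most $H$ stays, Claim 7 shows that the live fraction averaged over $k$ is at least
$$1-H\sigma-2H\cdot5\sigma=1-\varepsilon/2 .$$
Each stay multiplies energy by at most $\lambda$. So parcels with more than $H$ stays deliver at most $\lambda^HnT\le N^{-2}$ in total. Hence
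$$\frac1K\sum_k\mathbb E\,G(y^k)\ge\mathsf{OPT}-\frac\varepsilon2\mathsf{UTIL}-N^{-2},$$
and Lemma 9 gives the main bound.

With only renewable supplies there is no cost, so $\mathsf{UTIL}=\mathsf{OPT}$. For costs $az^\rho$, let $\mathsf{COST}=\mathsf{UTIL}-\mathsf{OPT}$. Scaling the optimal policy by $s<1$ gives welfare at least $s\,\mathsf{UTIL}-s^\rho\,\mathsf{COST}$, which cannot exceed $\mathsf{OPT}$. Letting $s\to1$ gives $\mathsf{UTIL}\ge\rho\,\mathsf{COST}$, that is, $\mathsf{UTIL}\le\frac\rho{\rho-1}\mathsf{OPT}$. ◀

### 3.4 General Power Flow

Under DC power flow we cannot delete single paths. We keep the flows instead and let the reserve cover the missing energy.

**Proof of Theorem 2.** Let $u^*=(a^*,b^*)=(c^+,c^-)$ come from an optimal policy. Fix a scenario, and let $P$ be the policy's total production in it. Summing the node balances gives $\sum(a^*-\eta b^*)\le P$. Stored energy decays at least once, so $\sum_tb^*_{t,v}\le\gamma_v\sum_ta^*_{t,v}$. It follows that
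$$\sum b^*\le\sum a^*\le P/(1-\lambda).$$

For round $k$, declare a charge live unless its coordinate is rising, and mix proportionally within each unit. Let $b^\circ\le b^*$ be the live part of the discharges. Let $y^k$ consist of the live charges and of the discharges $(1-\sigma)b^\circ$, with rising discharges set to zero. As before, $y^k$ is admissible.

The total of $b^*-b^\circ$ is at most the total rising charge. Hence
$$\|u^*-y^k\|_1\le2\sum_{\text{rising}}a^*+\sum_{\text{rising}}b^*+\sigma\sum b^*.$$
By Claim 7, the average over $k$ is at most $16\sigma P/(1-\lambda)\le\varepsilon P/2$. Since $G$ is 1-Lipschitz, $\frac1K\sum_k\mathbb E\,G(y^k)\ge\mathsf{OPT}-\varepsilon S/2$. Apply Lemma 9 and $\mathsf{OPT}\le S$. ◀

## 4 Reversible Networks

We now drop the assumption on losses, so energy may move between units any number of times. We choose separately what the nodes exchange with the network and how energy moves inside it. The two choices need only agree up to an error that a small part of the network could correct *with hindsight*. An online algorithm then corrects it without hindsight. This parallels the use of approximate routing as a preconditioner for undirected maximum flow [22, 9].

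The parameters of this section are
$$\mu=6(1+\lfloor\log_2T\rfloor),\quad\tau=\frac{\varepsilon\beta}{2\mu},\quad\omega=\frac{9\ln N}\tau,$$
$$\theta=\frac1{8\omega^2},\quad\alpha=\frac{\varepsilon\theta}{64\mu^2},\quad K=\Big\lceil\frac{9\ln N}{\varepsilon\alpha}\Big\rceil .$$
Note that $2\mu\le N$.

### 4.1 Exchanges

Let $\mathcal Y$ be the vector space of sequences $z=(f_t,c_t,x_t)_{t\le T}$ with $f_t\in\mathcal K$, and with $c_{t,v}=x_{t,v}=0$ when $L_v=0$. In this space $c_t$ is a free variable, and $x_0=0$. The *normalized coordinates* $\bar z_i$ are $f_{t,e}/C_e$, and $c_{t,v}/L_v$ and $x_{t,v}/L_v$ for $L_v>0$. Let $\|z\|=\max_i|\bar z_i|$. Let $Z_t$ be the set of blocks with $f_t\in\mathcal F_t$, $|c_t|\le L$ and $0\le x_t\le L$.

With products taken node by node, define
$$(Az)_t=\big(Bf_t-c_t,\ \ (1-\eta)c_t,\ \ c_t-x_t+\gamma x_{t-1}\big).$$
Then $\|Az\|_1\le N^3\|z\|$. For $q=(q',q'',q''')\in\mathbb R^{3nT}$, define
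$$\tilde G(q)=\sum_{t,v}\Big[\varphi_{t,v}\big(q'_{t,v}-(q''_{t,v})^-\big)-|q'''_{t,v}|\Big].$$
This function is concave, 1-Lipschitz in $\ell_1$ and separable over time, and $\tilde G(0)\ge0$.

▶ **Lemma 10.** *If the flows and levels of $z$ are feasible, following them yields welfare at least $\tilde G(Az)$. An optimal policy gives an adapted $z^*$ with $z_t^*\in Z_t$ such that $q^*=Az^*$ satisfies $\mathbb E\,\tilde G(q^*)=\mathsf{OPT}$ and $\mathbb E\|q^*\|_1\le4S$.*

**Proof.** The map $c\mapsto\eta c^--c^+=-c-(1-\eta)c^-$ is 1-Lipschitz, and the true net charge differs from $c$ by $q'''$. This proves the first statement.

For $z^*$, take $c$ to be the true net charge. Then $q'''=0$ and $\tilde G(q^*)$ is the welfare. Put $g=q'-(q'')^-$. Each $g^-_{t,v}$ is at most the production at $(t,v)$. Summing over nodes and steps,
$$\sum g^++\sum c+\sum(1-\eta)c^-=\sum g^-\le P,$$
where $P$ is the total production. For each $v$ we have $\sum_tc_{t,v}\ge0$. Using $|c|=c+2c^-$, we obtain
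$$\|q^*\|_1\le\sum|g|+\sum c+3\sum(1-\eta)c^-\le4P.\qquad◀$$

### 4.2 Online Repair

For $r\in\mathbb R^{3nT}$, let
$$\operatorname{dist}(r)=\min\{\|r-Ay\|_1:\ y\in\mathcal Y,\ \|y\|\le\tau\}.$$
The next lemma is a worst-case statement. Its dyadic merging is in the spirit of Bentley and Saxe [3].

▶ **Lemma 11.** *There is an online algorithm that reads $r_1,r_2,\dots$ and outputs $y\in\mathcal Y$ with $\|y\|\le\mu\tau$ and $\|r-Ay\|_1\le\mu\operatorname{dist}(r)+\varepsilon\bar L$.*

**Proof.** Let $A^\circ$ be $A$ with every $\gamma_v$ replaced by 1. Then $\|(A-A^\circ)y\|_1\le\bar L\|y\|$. For fixed matrices $A_1,A_2$ we can write
$$(A^\circ y)_t=A_1(f_t,c_t)+A_2(x_t-x_{t-1}).$$
Let $\delta=\min_{\|y\|\le\tau}\|r-A^\circ y\|_1$. Then $\delta\le\operatorname{dist}(r)+\tau\bar L$.

Consider the dyadic intervals $I=(i2^j,(i+1)2^j]$ contained in $[1,T]$. They form $\mu/6$ levels. At the last step of $I$, compute a triple $Y_I=(P_I,X_I,E_I)$ minimizing $\|E_I\|_1$ subject to
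$$A_1P_I+A_2X_I+E_I=\sum_{t\in I}r_t,\qquad\|P_I\|\le\tau|I|,\qquad\|X_I\|\le2\tau .$$
Here $P_I$ is a pair $(f,c)$ with $f\in\mathcal K$. Summing the minimizer for $\delta$ over $I$ gives a feasible triple. Therefore $\sum\|E_I\|_1\le\delta$ on each level.

For a singleton $I=\{s\}$, put $\Delta_I=Y_I$ and $\chi_I(t)=\mathbf 1[t\ge s]$. For a longer interval with halves $I',I''$, put $\Delta_I=Y_I-Y_{I'}-Y_{I''}$, and let $\chi_I(t)$ grow linearly from 0 to 1 over the $|I|$ steps after $I$ ends. Define
$$(P(t),X(t),E(t))=\sum_I\chi_I(t)\Delta_I .$$
This triple is known at step $t$. We output $(f_t,c_t)=P(t)-P(t-1)$ and $x_t=X(t)$.

Only singletons contribute to $A_1P(t)+A_2X(t)+E(t)$, so this sum equals $\sum_{s\le t}r_s$. Thus $r_t-(A^\circ y)_t=E(t)-E(t-1)$. Each $E_I$ appears in at most two differences $\Delta$, which gives $\|r-A^\circ y\|_1\le\mu\delta$.

At each step, at most one $\chi_I$ per level changes, and it contributes at most $2\tau$ to $\|(f_t,c_t)\|$. The coefficient of $X_I$ in $X(t)$ is $\chi_I(t)-\chi_{\mathrm{parent}(I)}(t)$, where the second term is 0 if the parent is not contained in $[1,T]$. This coefficient lies in $[-1,1]$, and it vanishes unless $I$ ended in $(t-3|I|,t]$. So each level contributes at most $6\tau$ to $\|x_t\|$. Hence $\|y\|\le\mu\tau$.

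Finally,
$$\|r-Ay\|_1\le\mu\delta+\mu\tau\bar L\le\mu\operatorname{dist}(r)+2\mu\tau\bar L,$$
and $2\mu\tau\le\varepsilon$. ◀

### 4.3 The Algorithm

We replace $\operatorname{dist}$ by the smoother convex function
$$\Phi(r)=\min_{y\in\mathcal Y}\big\{\psi(y)+2\mu\|r-Ay\|_1\big\},\qquad\psi(y)=N^{-5}\sum_i\cosh(\omega\bar y_i).$$
It is nonnegative and $2\mu$-Lipschitz in $\ell_1$, and $\Phi(0)\le N^{-2}$. A subgradient is obtained by solving the dual program. We use the following bounds, valid for $|s|\le1/2$:
$$\cosh(x+s)\le\cosh x+s\sinh x+s^2\cosh x,\qquad|\sinh(x+s)-\sinh x|\le2|s|\cosh x.\tag{5}$$

▶ **Lemma 12.** *(i) We have $\mu\operatorname{dist}(r)\le\Phi(r)/2$. (ii) If $\pi\in\partial\Phi(r)$, $s\in\mathcal Y$ and $\omega\|s\|\le1/2$, then*
$$\Phi(r+As)\le\Phi(r)+\pi\cdot As+\omega^2\|s\|^2\,\Phi(r).$$

**Proof.** Let $y$ attain $\Phi(r)$.

(i) This is immediate if $\|y\|\le\tau$. Otherwise, since $e^{\omega x}/x$ increases for $x\ge\tau$,
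$$\psi(y)\ge N^{-5}e^{\omega\tau}\frac{\|y\|}{2\tau}\ge N^4\|y\|\ge2\mu\|Ay\|_1 .$$
So $\Phi(r)\ge2\mu\|r\|_1\ge2\mu\operatorname{dist}(r)$.

(ii) Use $y+s$ as a candidate for $\Phi(r+As)$. By (5), the claimed inequality holds with $\nabla\psi(y)\cdot s$ in place of $\pi\cdot As$. We also have $\Phi(r+As)\ge\Phi(r)+\pi\cdot As$. Comparing the two bounds for small multiples of $\pm s$ shows that the linear terms are equal. ◀

The algorithm moves $z$ by Frank–Wolfe steps [5]. It moves the exchanges $q$ more slowly, by two-sided exponentiated gradient steps [11].

**Algorithm 2** Scheme for Reversible Networks

1. Set $z^0=0$ and $\zeta^0=0$. In every round, let $q^k=N^{-5}\sinh\zeta^k$ coordinatewise. In each scenario, let $r^k=q^k-Az^k$ and choose $\pi^k\in\partial\Phi(r^k)$.
2. For $k=0,\dots,K-1$ and each history $h$, of length $t$, do the following.
   - Let $\hat\pi$ be the average of $\pi^k$ over $J$ scenarios sampled given $h$.
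   - Let $\hat z^k_t$ maximize $(A^{\top}\hat\pi)_t\cdot z_t$ over $Z_t$. Set $z_t^{k+1}=(1-\theta)z_t^k+\theta\hat z^k_t$.
   - Let $g_t^k$ be a supergradient of the step-$t$ part of $\tilde G$ at $q^k_t$. Set $d^k_t=g^k_t-\hat\pi_t-\varepsilon\operatorname{sign}(q_t^k)$ and $\zeta_t^{k+1}=\zeta_t^k+\alpha d_t^k$.
3. Choose $k\in\{0,\dots,K-1\}$ uniformly. Run Lemma 11 on $r^k$ along the real scenario to obtain $y$. Follow the flows and levels of
$$z=(1-\varepsilon)(z^k+y)+\varepsilon z^{\mathrm{mid}},$$
where $z^{\mathrm{mid}}$ has $f_t=0$, $c_t=0$ and $x_t=L/2$ for $t\ge1$.

We call the samples accurate if always $\|\hat\pi-\mathbb E[\pi^k\mid h]\|_\infty\le\varepsilon N^{-7}$. Since $\|\pi^k\|_\infty\le N$, Hoeffding's inequality allows $J$ to be polynomial in $N/(\varepsilon\beta)$. Also $K=O(\varepsilon^{-4}\beta^{-2}\log^7N)$. This gives the number of operations in Theorem 3.

**Proof of Theorem 3.** Since $\|y\|\le\varepsilon\beta/2$, the levels of $z$ lie in $[0,L]$. Its flow is a convex combination of $f^k_t$ and a point of $\beta\mathcal B$, so it lies in $\mathcal F_t$. Thus the algorithm defines a policy.

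Fix accurate samples. Write $\Phi_k=\Phi(r^k)$ and $M_k=N^{-5}\sum_i\cosh\zeta^k_i$, so that
$$\|q^k\|_1\le M_k\le\|q^k\|_1+N^{-2}.$$
Let $\langle\cdot\rangle$ denote the expectation over the scenario and a uniform $k\in\{0,\dots,K-1\}$. By concavity of $\tilde G$, convexity of $\Phi$ and $q^*=Az^*$,
$$\mathsf{OPT}-N^{-2}\le\big\langle\tilde G(q^k)-\Phi_k\big\rangle+\big\langle(g^k-\pi^k)\cdot(q^*-q^k)\big\rangle+\big\langle\pi^k\cdot A(z^*-z^k)\big\rangle.\tag{6}$$
We bound the last two terms.

*The exchange term.* We have $\|d^k\|_\infty\le4\mu$. By (5),
$$M_{k+1}\le M_k+\alpha\,d^k\cdot q^k+\alpha\varepsilon M_k/4.$$
Since $|q_i^*|\le N^3$, every real $\zeta$ satisfies
$$|q_i^*|\,(|\zeta|-9\ln N)\le N^3e^{|\zeta|-9\ln N}\le N^{-5}\cosh\zeta .$$
Hence $\alpha\sum_kd^k\cdot q^*=\zeta^K\cdot q^*\le M_K+9\ln N\,\|q^*\|_1$. Summing the recurrence for $M_k$ and using the value of $K$ gives
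$$\big\langle d^k\cdot(q^*-q^k)\big\rangle\le N^{-2}+\varepsilon\,\mathbb E\|q^*\|_1+\tfrac\varepsilon4\langle M_k\rangle.$$

The sign term satisfies $\operatorname{sign}(q^k)\cdot(q^*-q^k)\le\|q^*\|_1-M_k+N^{-2}$. Since $q^*-q^k$ is adapted, replacing the estimates by $\pi^k$ changes the expectation by at most $N^{-2}+\frac\varepsilon4\langle M_k\rangle$. Altogether,
$$\big\langle(g^k-\pi^k)\cdot(q^*-q^k)\big\rangle\le2\varepsilon\,\mathbb E\|q^*\|_1-\tfrac\varepsilon2\langle M_k\rangle+3N^{-2}.\tag{7}$$

*The routing term.* Both $z^*$ and $\hat z^k$ are adapted, and $z_t^*\in Z_t$. The choice of $\hat z^k$ and accuracy give
$$\big\langle\pi^k\cdot A(z^*-\hat z^k)\big\rangle\le T\cdot\varepsilon N^{-7}\cdot2N^3\le N^{-2}.$$
Apply Lemma 12(ii) with $s=\theta(z^k-\hat z^k)$, which has $\|s\|\le2\theta$. By (5), $\|q^{k+1}-q^k\|_1\le8\mu\alpha M_k$. Since $\Phi$ is $2\mu$-Lipschitz,
$$\Phi_{k+1}\le\Phi_k-\theta\,\pi^k\cdot A(\hat z^k-z^k)+\tfrac\theta2\Phi_k+\tfrac{\theta\varepsilon}4M_k .$$
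Sum over $k$, and use $\Phi_0\le N^{-2}$, $\Phi_K\ge0$ and $\theta K\ge1$. We obtain
$$\big\langle\pi^k\cdot A(z^*-z^k)\big\rangle\le\tfrac12\langle\Phi_k\rangle+\tfrac\varepsilon4\langle M_k\rangle+2N^{-2}.\tag{8}$$

*The welfare.* Combining (6), (7), (8) and Lemma 10,
$$\big\langle\tilde G(q^k)-\Phi_k/2\big\rangle\ge\mathsf{OPT}-8\varepsilon S-6N^{-2}.$$
By Lemmas 11 and 12(i),
$$\tilde G(A(z^k+y))\ge\tilde G(q^k)-\Phi_k/2-\varepsilon\bar L.$$
Moreover $\tilde G(Az^{\mathrm{mid}})\ge-\bar L/2$. By concavity, Lemma 10 and $\mathsf{OPT}\le S$, the expected welfare is at least
$$\mathsf{OPT}-9\varepsilon S-2\varepsilon\bar L-6N^{-2}.$$
Running the algorithm with $\varepsilon/9$ proves the theorem. ◀

For ideal storage this gives a ratio with an additive constant independent of the horizon, which is the form of guarantee used in [10].

▶ **Corollary 13.** *Consider the flow model on a $\beta$-reversible network with $\gamma_v=\eta_v=1$, renewable supplies, and marginal utilities in $[w/\Delta_w,w]$ on their domains. The policy of Theorem 3 satisfies*
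$$\mathsf{ALG}\ge(1-\varepsilon\Delta_w)\,\mathsf{OPT}-2\varepsilon w\sum_vL_v-wU/N.$$

**Proof.** Among optimal policies without reserve, choose one minimizing $\sum_t(T+1-t)\,\mathbb E[\text{spill at step }t]$. A spilled parcel that was just generated need not have been generated. A spilled parcel that was just discharged could stay in its unit and be spilled one step later, or be kept if $t=T$. So this policy spills nothing. Its production equals its consumption plus its final storage content. Hence $S\le\Delta_w\mathsf{OPT}/w+\sum_vL_v$. ◀

## A Hardness of Networks with Failures

Papadimitriou [16] showed that routing is PSPACE-hard when failure probabilities depend on the traveller's position. Our randomness is independent of the policy, so we use public-coin interactive proofs. The location of the energy records the prover's current claim.

Let $\mathbb F$ be a prime field. A *chain of degree $d$* consists of functions $P_i:\mathbb F^i\to\mathbb F$ for $0\le i\le R$ and maps $V_1,\dots,V_R$ with three properties.

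- For $r\in\mathbb F^{i-1}$, the function $P_i(r,\cdot)$ is a polynomial of degree at most $d$.
- We have $P_{i-1}(r)=V_i(r,P_i(r,\cdot))$.
- The function $P_R$ is computable in polynomial time, and so is $V_i(r,g)$ for every polynomial $g$ of degree at most $d$.

We use two known constructions.

The sum-check protocol [15] starts from an efficiently computable polynomial $P_R$ of degree at most $d$ in each variable, and a small set $\Omega\subseteq\mathbb F$. It gives a chain with $P_0=\sum_{r\in\Omega^R}P_R(r)$.

Shen's proof [21] of Shamir's theorem [20] starts from a quantified 3-CNF formula in which each variable occurs at most $d\ge2$ times. It gives a chain of degree $d$ and polynomial length in which $P_0\in\{0,1\}$ is the truth value.

▶ **Lemma 14.** *Given a chain, a value $c_0\in\mathbb F$ and $\eta\in(0,1]$, one can construct an instance as in Theorem 4 with $n\le2(R+1)|\mathbb F|^{d+1}$ and $\lambda=\eta$ such that:*

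- *if $P_0=c_0$, then $\mathsf{OPT}=\eta^{2R+1}$;*
- *otherwise, $\mathsf{OPT}\le\eta^{2R+1}Rd/|\mathbb F|$.*

**Proof.** Create a claim node $(i,c)$ for each $0\le i\le R$ and $c\in\mathbb F$. Create a message node $[i,g]$ for each $1\le i\le R$ and each polynomial $g$ of degree at most $d$. Every node has a unit with capacity 1, efficiency $\eta$ and no decay. An edge has capacity 1 when it is in service and 0 otherwise.

- At step 1, one unit of energy is supplied at $(0,c_0)$.
- At step $2i$, for $1\le i\le R$, the edges $(i-1,V_i(r_1,\dots,r_{i-1},g))\to[i,g]$ are in service.
- At step $2i+1$, a uniform $r_i\in\mathbb F$ is revealed, and the edges $[i,g]\to(i,g(r_i))$ are in service.
- At step $2R+2$, there is a unit demand with utility $W(y)=y$ at $(R,P_R(r_1,\dots,r_R))$.

No other edges are in service. Delivered energy must advance at every opportunity, so it makes exactly $2R+1$ stays.

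Call the claim $P_i(r_1,\dots,r_i)$ and the message $P_i(r_1,\dots,r_{i-1},\cdot)$ true. If $P_0=c_0$, following the true nodes delivers $\eta^{2R+1}$.

Otherwise the energy starts at a false claim. From a false claim it can advance only to false messages. A false message agrees with the true one on at most $d$ points, and it is chosen before $r_i$ is revealed. So in each round, the expected fraction of the original energy that passes from false nodes to true ones is at most $d/|\mathbb F|$. ◀

**Proof of Theorem 4.** (a) Take a quantified 3-CNF formula. Replace each occurrence of a variable by a new innermost existential variable, and tie these copies to the original by a cycle of implications. Each variable now occurs at most three times. Apply Lemma 14 with $d=3$, $c_0=1$, $\eta=1$ and a prime $|\mathbb F|\ge1000R^6$ of polynomial size. Then $3R/|\mathbb F|\le n^{-1/5}$.

(b) By sparsification [8] and the same replacement, the hypothesis gives a constant $c>0$ such that satisfiability of 3-CNF formulas with $k$ variables, each occurring at most three times, has no randomized $O(2^{ck})$-time algorithm.

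Fix a large constant $b$ and split the variables into $R=\lceil k/b\rceil$ blocks of size $b$, padding if necessary. Identify the assignments of a block with a set $\Omega\subseteq\mathbb F$ of size $2^b$. By interpolation, each Boolean variable is a polynomial of degree less than $2^b$ in the element of its block. The arithmetized formula then has degree at most $d=3b2^b$ in each block. Sum-check gives a chain in which $P_0$ is the number of satisfying assignments modulo $|\mathbb F|$.

Apply Lemma 14 with $c_0=0$, $\eta=\lambda$ and a prime $|\mathbb F|\ge10Rd$ of polynomial size. The instance has size polynomial in $k$. Put $\delta=\lambda^{2R+1}$ and take $N=\operatorname{poly}(k)/\delta$ with $N\ge6/\delta$.

A policy with the guarantee of Theorem 1 for $\varepsilon=1/2$ earns at least $\delta/3$ in expectation if $P_0=0$, and at most $\delta/10$ otherwise. Running it $\operatorname{poly}(N)$ times distinguishes the two cases with high probability. Repeating this for $Rb+1$ distinct primes decides whether the number of satisfying assignments is zero.

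If the policy ran in polynomial time, the total time would be $2^{O(k/b)}\operatorname{poly}(k)$, where the constant in the exponent does not depend on $b$. For large $b$ this is a contradiction. ◀
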